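\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{assume}{Assumption}
\newtheorem{rmk}{Remark}

\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfC}{\mathbf{C}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{\bf Adaptive Tracking of Sigmoid Superpositions:\\
A Short Proof of Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the stability theorem of Tyukin, van Leeuwen
and Prokhorov for parameter adjustment in a system of logistic
equations. It rests on one identity for the norm of the estimates and
does not involve the true parameters. As a result, an explicit bound on
the estimates is obtained, and the theorem extends to arbitrary
Lipschitz reference signals. As in the original proof, the error is
estimated between resets of the state. An example shows that this
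restriction cannot be removed.
\end{abstract}

\section{Introduction}

A standard way to approximate a function $g(t)$ on an interval $[0,T]$
is by a sum
\begin{equation}\label{sum}
y(t)=\sum_{i=1}^n c_i f(a_it+b_i),\qquad f(u)=\frac{1}{1+\exp(-u)}.
\end{equation}
Such sums are dense in the continuous functions \cite{Cybenko}, but
fitting them is hard because $a_i$ and $b_i$ enter nonlinearly. Tyukin,
van Leeuwen and Prokhorov \cite{TLP} proposed to regard (\ref{sum}) as
the output of logistic differential equations, which are linear in their
coefficients. A copy of these equations is run repeatedly from a fixed
initial state, while its coefficients and a feedback gain are adjusted
by a speed-gradient rule with a dead zone. Their main result, Theorem~2
of \cite{TLP}, says that the trajectories stay bounded and the tracking
error approaches the dead zone.

The only earlier proof of this theorem known to us is the original one.
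It begins with a lemma that provides an ideal gain, large enough to
dominate the mismatch between the two vector fields. A Lyapunov function
is then centred at that gain and at the true parameters. Its decrease
bounds the total length of the excursions of the error from the dead
zone, and finally the error is estimated on each excursion.

We will need neither the lemma, nor the true parameters, nor the
excursions. The adjustment rule makes one coordinate $\kappa$ of the
vector of estimates nondecreasing, and we show that the {\it squared}
norm of the whole vector grows at most {\it linearly} in $\kappa$. The
vector is therefore bounded and $\kappa$ converges. The amount by which
the error leaves the dead zone is bounded in terms of an increment of
$\kappa$, so it tends to zero.

These ideas have well-known relatives. A squared norm is compared with a
linear functional in Novikoff's proof of the perceptron convergence
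theorem \cite{Novikoff}. Integrating an energy inequality against a
monotone gain is a standard device of universal adaptive stabilization
\cite{WB}. Dead zones in adaptive laws are classical \cite{PN}. That an
adaptive gain with a dead zone can follow a signal without a model of it
is the principle of $\lambda$-tracking \cite{IR}; see \cite{KK} for a
more recent design of this kind. Our observation is that the complete
algorithm of \cite{TLP}, with all its $3n$ adjustable quantities, yields
to one comparison of this type. No theorem from these works is used in
the proofs.

Section 2 describes the systems. Section 3 treats the approximation
theorem of \cite{TLP}, for completeness, and Section 4 states the
stability theorem. Section 5 compares the two proofs, Section 6 gives
examples, and Section 7 sums up. The proofs are in the Appendix.

\section{Problem Formulation}

Fix $\bfx_0\in\R^n$ and $\bfC=(c_1,\dots,c_n)^T$. All norms are
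Euclidean. The signal $g$ is modelled by the equations
\begin{equation}\label{model}
\dot x_i=\alpha_ix_i+\beta_ix_i^2\quad(i=1,\dots,n),\qquad
\bfx(0)=\bfx_0,\qquad y=\bfC^T\bfx .
\end{equation}

\begin{assume}\label{A1}
The solution of (\ref{model}) exists on $[0,T]$, and $g(t)=y(t)$ there.
\end{assume}

In order to present the signal many times, a switch
$\lambda(t)\in\{0,1\}$ and a resetting term of speed $l_0>0$ are added.
The {\it reference system} and the {\it tracking system} are
\begin{equation}\label{sys}
\begin{aligned}
\dot x_i&=(1-\lambda)(\alpha_ix_i+\beta_ix_i^2)
 -\lambda l_0\sign(x_i-x_i(0)),\\
\dot{\hat x}_i&=(1-\lambda)(\hat\alpha_i\hat x_i+\hat\beta_i\hat x_i^2+k_ie)
 -\lambda l_0\sign(\hat x_i-x_i(0)),\\
y&=\bfC^T\bfx,\qquad \hat y=\bfC^T\hat\bfx,\qquad e=\hat y-y .
\end{aligned}
\end{equation}
Here $\hat\alpha$, $\hat\beta$ and $K=(k_1,\dots,k_n)^T$ are adjustable.

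\begin{assume}\label{A2}
Let $\Delta T_2>0$, $T_1=T+\Delta T_2$ and $D>\|\bfx_0\|$. The switch
equals $1$ on the intervals $[mT_1-\Delta T_2,mT_1)$, $m=1,2,\dots$, and
is also set to $1$ whenever $\|\hat\bfx\|$ reaches $D$. Resets are
completed: the set where $\lambda=0$ consists of successive intervals
$[\tau_j,\tau_j')$, with $\tau_1=0$, $\tau_j\to\infty$ and
\[
\bfx(\tau_j)=\hat\bfx(\tau_j)=\bfx_0 .
\]
\end{assume}

We call the intervals $[\tau_j,\tau_j')$ {\it runs}. A run starts with
$e=0$, lasts at most $T$, and has $\|\hat\bfx\|<D$ throughout.

Completion of the resets is a hypothesis of \cite{TLP} as well. It is
imposed in the text surrounding Assumption~2 of that paper, it is the
purpose of the condition $l_0\ge D/\Delta T_2$ there, and the original
proof uses it at the start of every run. In particular, sliding along
the sphere $\|\hat\bfx\|=D$ is not considered in either paper.

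Trajectories are understood to be locally absolutely continuous and to
satisfy the equations almost everywhere. The task is to adjust
$\hat\alpha$, $\hat\beta$ and $K$ so that they remain bounded while $e$
becomes small.

\section{Approximation by Logistic Equations}

Since $f'=f(1-f)$, the function $x_i(t)=f(a_it+b_i)$ solves
\begin{equation}\label{logistic}
\dot x_i=a_ix_i(1-x_i),\qquad x_i(0)=f(b_i).
\end{equation}
As $f$ maps $\R$ onto $(0,1)$, the sums (\ref{sum}) are exactly the
outputs $\sum_ic_ix_i$ of such equations with initial values in $(0,1)$.
Equations (\ref{logistic}) are the case $\alpha_i=-\beta_i=a_i$ of
(\ref{model}). The next statement contains Theorem~1 of \cite{TLP},
because a continuously differentiable function is Lipschitz on $[0,T]$.

\begin{thm}\label{approx}
Let $g$ have Lipschitz constant $L$ on $[0,T]$. For every integer
$N\ge1$ there are $n=N+1$ equations (\ref{logistic}) and weights $c_i$
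such that
\[
\Big|\sum_{i=1}^nc_ix_i(t)-g(t)\Big|\le\frac{5LT}{N},\qquad t\in[0,T].
\]
\end{thm}

\begin{rmk}\normalfont
The proof smooths a staircase function and so avoids the appeal to
\cite{Cybenko} made in \cite{TLP}. This construction is known
\cite{CCL,CS}, and we claim no novelty for it.
\end{rmk}

\section{Stability of the Adjustment Algorithm}

Let $\gamma>0$ and $\delta>0$. The algorithm of \cite{TLP} is
\begin{equation}\label{rule}
\dot{\hat\alpha}_i=-\gamma se\,c_i\hat x_i,\qquad
\dot{\hat\beta}_i=-\gamma se\,c_i\hat x_i^2,\qquad
\dot k_i=-\gamma se^2c_i,
\end{equation}
where $s=1$ if $\lambda=0$ and $|e|>\delta$, and $s=0$ otherwise. We
collect the adjustable quantities in the vector
$\theta=(\hat\alpha,\hat\beta,K)\in\R^{3n}$.

\begin{thm}\label{main}
Suppose that Assumptions \ref{A1} and \ref{A2} are satisfied and
$\bfC\ne0$. Put $L=\max_{[0,T]}|\dot g|$. For all $\gamma>0$, $\delta>0$
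and $\theta(0)$, every trajectory of (\ref{sys}), (\ref{rule}) is
bounded, with
\begin{equation}\label{bound}
\|\theta(t)\|\le\|\theta(0)\|+\frac{2L}{\delta\|\bfC\|},
\end{equation}
and for every $\delta_1>0$ there is a time $t_1$ such that
\begin{equation}\label{goal}
(1-\lambda(t))\,|e(t)|<\delta+\delta_1\qquad\text{for all }t>t_1 .
\end{equation}
\end{thm}

\begin{rmk}\normalfont
The factor $1-\lambda$ restricts (\ref{goal}) to the runs. It is absent
from the displayed statement of Theorem~2 in \cite{TLP}. The restriction
is present, however, in Remark~3 of that paper and in the final
inequality of its proof, where the indicator of the runs is printed as
$\lambda$. Thus (\ref{goal}) is the conclusion reached there. Without
the factor the statement is false, as Example~1 below shows.
\end{rmk}

Assumption \ref{A1} serves only to bound $\bfx$ and $\dot y$. We may
therefore discard the reference system and feed the signal to the
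tracking system directly.

\begin{cor}\label{lip}
Let $\bfC\ne0$, and let $g$ be any function with Lipschitz constant $L$
on $[0,T]$ and $|g(0)-\bfC^T\bfx_0|\le\delta$. Let the tracking system
be reset as in Assumption \ref{A2} and adjusted by (\ref{rule}), with
$y(t)=g(t-\tau_j)$ on the $j$-th run. Then $\hat\bfx$ is bounded, and
(\ref{bound}) and (\ref{goal}) hold. Moreover, both here and in Theorem
\ref{main}, $\theta(t)$ converges as $t\to\infty$.
\end{cor}

\section{Discussion}

Two ingredients are retained from \cite{TLP}. One is the function
$\max(e^2-\delta^2,0)$, which is a multiple of the first term of the
Lyapunov function used there. The other is its vanishing at the start of
each run.

The saving comes from not comparing the two vector fields. Rule
(\ref{rule}) moves $\theta$ along the gradient of $\dot{\hat y}$ with
respect to $\theta$, and $\dot{\hat y}$ is a linear form in $\theta$.
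Hence $\theta^T\dot\theta$ is a multiple of $\dot{\hat y}$ itself, and
all the nonlinear terms cancel at once. What remains is the slope
$\dot y$ of the reference signal. This is why the bound (\ref{bound})
does not depend on $\gamma$ or on the threshold $D$, whereas the ideal
gain of \cite{TLP} is chosen from bounds on both states and on the true
parameters. A reader who prefers Lyapunov functions may complete the
square in (\ref{energy}) below. The centre turns out to be the pure
feedback $\hat\alpha=\hat\beta=0$, $K=-L\bfC/(\delta\|\bfC\|^2)$.

For signals that violate Assumption \ref{A1}, it is suggested in
\cite{TLP} to freeze $K$ and to match the dead zone to the size of the
unmodelled dynamics. By Corollary \ref{lip}, neither change is needed
for stability or tracking, provided the initial error lies in the dead
zone.

\section{Examples}

The two examples mark the limits of what Theorem \ref{main} can assert.

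\subsection{Example 1}

We show that the error need not become small during resets. Take $n=3$,
$\bfC=(1,1,1)^T$, $\bfx_0=(1,1,2)^T$, $T=\ln4$, $\Delta T_2=1$ and
$D=l_0=5$. Let $K(0)=0$ and
\[
\alpha=(1,1,0),\quad \beta=(-\tfrac13,-\tfrac13,0),\quad
\hat\alpha(0)=(0,0,1),\quad \hat\beta(0)=(0,0,-\tfrac16).
\]
The sigmoid $u(t)=3/(1+2\exp(-t))$ satisfies $\dot u=u-u^2/3$, $u(0)=1$
and $u(T)=2$. On $[0,T]$ the trajectory is
\[
\bfx=(u,u,2)^T,\qquad \hat\bfx=(1,1,2u)^T,\qquad e=0,
\]
so $\theta$ does not move and $\|\hat\bfx\|\le\sqrt{18}<D$. The reset
starts from $\bfx=(2,2,2)^T$ and $\hat\bfx=(1,1,4)^T$. At time $T+1/5$
we have $\bfx=(1,1,2)^T$ and $\hat\bfx=(1,1,3)^T$, so that $e=1$. By
time $T+2/5$ both states equal $\bfx_0$, and the motion repeats with
period $T_1$. Both assumptions hold, as does $l_0\ge D/\Delta T_2$, and
yet $e=1$ once in every period. Hence for $\delta+\delta_1\le1$ the
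factor $1-\lambda$ cannot be dropped from (\ref{goal}).

\subsection{Example 2}

Let $g$ be any Lipschitz function, and take $n=1$, $c_1=1$,
$\bfx_0=g(0)$ and $D>\max|g|+\delta$. Let the runs start at the
multiples of $T_1$, and take $l_0\ge2D/\Delta T_2$ so that the resets
are completed. Apply Corollary \ref{lip} with
$0<\delta_1<D-\max|g|-\delta$. On all late runs
$|\hat x_1|\le\max|g|+\delta+\delta_1<D$, so these runs have full length
$T$. Thus a single logistic equation with feedback eventually follows
$g$ to within $\delta+\delta_1$ on all of $[0,T]$, however much $g$
oscillates. A small tracking error is therefore not by itself evidence
that a sigmoid representation of $g$ has been found.

\section{Conclusion}

The stability theorem of \cite{TLP} follows from one identity for
$\|\theta\|^2$ and the monotonicity of one coordinate of $\theta$. The
same argument bounds the estimates explicitly, shows that they converge,
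and covers Lipschitz reference signals. As already noted in \cite{TLP},
convergence to the {\it true} parameters is a separate matter. Example~1
shows that it requires further hypotheses.

\section{Appendix}

{\it Proof of Theorem \ref{approx}.} Put $h=T/N$. For $1\le i\le N$ let
\[
x_i(t)=f(t/h-i),\qquad c_i=g(ih)-g((i-1)h),
\]
and let $x_{N+1}\equiv f(0)=1/2$ and $c_{N+1}=2g(0)$. Let $H$ be the
indicator of $[0,\infty)$. If $f$ is replaced by $H$ in the first $N$
terms of $\sum_ic_ix_i(t)$, the sum telescopes to
$g(h\lfloor t/h\rfloor)$, which is within $Lh$ of $g(t)$. Since
$|c_i|\le Lh$ for $i\le N$ and $|f(u)-H(u)|\le\exp(-|u|)$, the
replacement changes the sum by at most
\[
Lh\sum_{i\in\mathbb Z}\exp(-|t/h-i|)\le\frac{2Lh}{1-\exp(-1)}\le4Lh .
\]
The total error is at most $5Lh$. \hfill$\square$

\bigskip\noindent
{\it Proof of Theorem \ref{main}.} On the $j$-th run, $\|\hat\bfx\|<D$
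and $\bfx$ retraces the solution of (\ref{model}), so that
$y(t)=g(t-\tau_j)$ and $|\dot y|\le L$. Between runs every coordinate
moves towards its initial value. Hence $\bfx$ and $\hat\bfx$ are
bounded. Put
\[
E=\gamma\max(e^2-\delta^2,0),\qquad
\kappa=-\frac{\bfC^TK}{\|\bfC\|},\qquad
\mu=\frac{2}{\delta\|\bfC\|}.
\]
Then $|\kappa|\le\|\theta\|$ and $E(\tau_j)=0$. Almost everywhere on a
run $\dot E=2\gamma se\dot e$; on the level sets $e=\pm\delta$ both
$\dot E$ and $\dot e$ vanish almost everywhere. By (\ref{rule}),
$\dot\kappa=\gamma\|\bfC\|se^2$, and $se^2\ge\delta s|e|$. Thus
\begin{equation}\label{key}
0\le2\gamma s|e|\le\mu\dot\kappa .
\end{equation}

First we bound $\theta$. On a run, (\ref{rule}) and (\ref{sys}) give
\[
\theta^T\dot\theta
=-\gamma se\sum_{i=1}^nc_i(\hat\alpha_i\hat x_i+\hat\beta_i\hat x_i^2+k_ie)
=-\gamma se\,\dot{\hat y}.
\]
Since $\dot e=\dot{\hat y}-\dot y$, it follows with (\ref{key}) that
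\begin{equation}\label{energy}
\frac{d}{dt}\big(\|\theta\|^2+E\big)=-2\gamma se\,\dot y\le\mu L\dot\kappa .
\end{equation}
Because $E\ge0=E(\tau_j)$, the quantity $\|\theta\|^2-\mu L\kappa$ does
not exceed its value at $\tau_j$ anywhere on $[\tau_j,\tau_j']$. Between
runs it is constant. Hence for all $t\ge0$
\[
\|\theta(t)\|^2-\|\theta(0)\|^2\le\mu L\big(\kappa(t)-\kappa(0)\big)
\le\mu L\big(\|\theta(t)\|+\|\theta(0)\|\big).
\]
Factoring the left-hand side gives
$\|\theta(t)\|-\|\theta(0)\|\le\mu L$, which is (\ref{bound}).

Now we bound the error. The function $\kappa$ is nondecreasing and
bounded, so it converges. The right-hand sides of (\ref{sys}) are
bounded, so $|\dot e|\le M$ for some constant $M$, and (\ref{key}) gives
$\dot E\le\mu M\dot\kappa$ on runs. If $t\ge T$ lies in the $j$-th run,
then $\tau_j\ge t-T$, and integration from $\tau_j$ yields
\[
E(t)\le\mu M\big(\kappa(t)-\kappa(t-T)\big).
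\]
The right-hand side tends to $0$ as $t\to\infty$, which proves
(\ref{goal}). \hfill$\square$

\bigskip\noindent
{\it Proof of Corollary \ref{lip}.} We again have $E(\tau_j)=0$ and
$|\dot y|\le L$ almost everywhere on runs. Once $\theta$ is bounded, so
is $\dot e=\dot{\hat y}-\dot y$ on runs. Nothing else about $y$ was used
above, so the same proof applies. Finally, $\hat\bfx$ and $e$ are
bounded on runs, so (\ref{rule}) and (\ref{key}) give
$\|\dot\theta\|\le M'\dot\kappa$ for some constant $M'$. Since $\kappa$
converges, $\dot\theta$ is integrable on $[0,\infty)$, and $\theta(t)$
has a limit. \hfill$\square$

\end{document}
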